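\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large A universally efficient drift estimator for non-ergodic\\
Ornstein-Uhlenbeck processes driven by an unknown noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small \noindent {\bf Abstract}: We consider the non-ergodic Ornstein-Uhlenbeck process $dX_t=\theta X_tdt+dG_t$ in $\R^d$, observed on a regular grid. We assume only that the sampled noise is stationary and ergodic, with a logarithmic moment and a finite entropy rate. We determine the best asymptotic risk with which the drift can be estimated, and we construct one estimator that attains it for all such noises. Thus knowing the law of the noise brings no asymptotic advantage. The lower bound holds for every estimator, outside a null set of drifts that does not depend on the noise. Its proof rests on an entropy balance, and needs no Gaussianity, no mixing and no smoothness of densities. The results apply to fractional Brownian motion, to stable and fractional stable motions, and to Hermite processes.}

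\section{Introduction}

A repulsive drift in an Ornstein-Uhlenbeck equation can be estimated at an exponential rate with almost no information on the noise. Much less is known about the best possible accuracy, and about the price of not knowing the noise. Earlier work follows three lines.
\begin{description}
\item{- } Least squares: The limit law goes back to \cite{An} for independent errors, and to \cite{BEO} for fractional Brownian motion with $H>\frac12$. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} worked with the pathwise form $X_t^2/(2\int_0^tX_s^2ds)$ of the estimator, which makes sense whatever the noise. They proved its consistency, and a Cauchy limit at rate $e^{\theta t}$, for a large class of Gaussian processes. Strongly mixing errors were treated recently in \cite{Bl}. These are limit theorems for one particular estimator.
\item{- } Maximum likelihood: This approach requires a model for the noise. For fractional Brownian motion with a known Hurst parameter, the limit law is found in \cite{Ta}.
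\item{- } Adaptation: The closest work to ours is that of Koul and Pflug \cite{KP}, on the scalar explosive autoregression with i.i.d.\ errors. Under conditions on the error density they identify the limit experiment. They then build estimators that have the limit law of the Pitman estimator although the density is unknown.
\end{description}
Here we settle both questions for dependent, non-Gaussian noise in any dimension. Let
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=\theta X_tdt+dG_t,\quad t\geq0,
\end{equation}
where $G$ is a c\`adl\`ag process in $\R^d$ and the eigenvalues of the matrix $\theta$ have positive real parts. We observe $X$ on a regular grid, whose mesh may be taken equal to $1$ by a change of time. Then
\begin{equation}\label{AR}
X_n=AX_{n-1}+\eps_n,\qquad A=e^{\theta},\qquad \eps_n=\int_{n-1}^ne^{\theta(n-s)}dG_s,
\end{equation}
where the integral is defined by integration by parts. Every sequence $(\eps_n)$ arises in this way: let $G$ jump by $\eps_n$ at time $n$. We call the noise \emph{admissible} if $(\eps_n)$ is stationary and ergodic, has a logarithmic moment, and has a finite differential entropy rate $h(\eps)$. For Gaussian noise, the last requirement is Szeg\H{o}'s condition.

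Let us describe the results for $d=1$, where $X_n$ is of exact order $e^{\theta n}$. Fix a bounded loss function $\ell$, such as $\min(x^2,1)$, and put
\[
Y_n=\eps_n-e^{\theta}\eps_{n-1},\qquad R=\inf_{a}E\,\ell\big(\eps_0-a(Y_0,Y_{-1},\dots)\big),
\]
the infimum being over all Borel functions $a$. We construct an estimator $\widehat\theta_n$, depending only on $\ell$ and on the data, such that
\begin{equation}\label{intro1}
E\,\ell\big(X_n(\widehat\theta_n-\theta)\big)\longrightarrow R
\end{equation}
for every $\theta>0$ and every admissible noise (see Theorem \ref{upper}). Conversely, let $\theta_n^*$ be any estimator, possibly designed for one particular noise. Then for Lebesgue almost every $\theta$, and for all admissible noises at once,
\begin{equation}\label{intro2}
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\ell\big(X_n(\theta^*_n-\theta)\big)\geq R>0\quad\mbox{almost surely}
\end{equation}
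(see Theorem \ref{lower}). There is no analogue in the stationary regime, where the drift is not even identifiable. Indeed a stationary process $X$ solves $dX_t=\theta X_tdt+dG_t$ for every $\theta$, with a suitable $G$ having stationary increments.

The idea behind (\ref{intro2}) is as follows. A pathwise estimator of the kind used in \cite{EEO} is exponentially accurate for every noise, so its prediction errors reveal the sequence $Y$. The last noise value $\eps_n$ is a function of the \emph{future} of $Y$. An estimator that beats $R$ would therefore predict $Y$ better than the past of $Y$ does. Since $Y$ has entropy rate $h(\eps)+\theta$, the data could then be coded with less than $h(\eps)+\theta$ nats per observation. This is impossible for almost every $\theta$, because the data contain both the noise and the value of $\theta$ to within $e^{-\theta n}$.

Several ingredients are borrowed. The coding bound is a variant of Rissanen's \cite{Ri}, and the use of such bounds against superefficiency is due to Barron and Hengartner \cite{BH}. The entropy gain of a linear filter goes back to Shannon, and was applied to nonlinear prediction by Kanter \cite{Ka}. One step is the equivalence of Granger and Sims causality \cite{Ch}. Our estimator uses exponential weights \cite{CL}, in the spirit of universal forecasting of stationary sequences \cite{MYA}. What is new is that, in the explosive regime, the two entropy terms match exactly and yield the sharp risk.

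The convergence (\ref{intro1}) is pointwise in the noise, and we claim no speed for it. Noises with non-stationary increments, such as the sub-fractional and bifractional motions of \cite{EEO}, are not treated.

\medskip
\noindent{\bf Examples of the process $G$.}

\emph{\underline{Fractional Brownian and stable motions}}:\\
They are admissible in every dimension. For $d=1$, least squares is efficient under fractional Brownian noise only if $H=\frac12$. Under stable noise its relative efficiency can be arbitrarily small (see Section 3.1).

\emph{\underline{Hermite processes}}:\\
These long-memory processes, which include the Rosenblatt process, have no tractable likelihood. They are admissible for every order (see Section 3.2).

\emph{\underline{Noise with a rough density}}:\\
Even for i.i.d.\ errors, the bound covers cases in which the local alternatives of the classical theory are mutually singular (see Section 3.3).

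\section{Asymptotic efficiency of the estimator}

Let $\M$ be the space of real $d\times d$ matrices, with its Euclidean norm and Lebesgue measure. Let $\cA$ be the set of $A\in\M$ whose eigenvalues all have modulus greater than $1$ and which have a cyclic vector. The second condition removes only a null set, and is void if $d=1$. We study the recursion $X_0=0$, $X_n=AX_{n-1}+\eps_n$ for $A\in\cA$, under two assumptions.
\begin{itemize}
\item[$(\mathcal H1)$] The sequence $(\eps_n)_{n\in\mathbb Z}$ is stationary and ergodic, and $E\log^+|\eps_0|<\infty$.
\item[$(\mathcal H2)$] Its entropy rate $h(\eps):=h(\eps_0\,|\,\eps_k,\,k<0)$ is greater than $-\infty$.
\end{itemize}
Conditional differential entropy is recalled in the Appendix.

An \emph{estimator} is a sequence $B_n$ of $\M$-valued Borel functions of $(X_1,\dots,X_n,V)$, where $V$ is uniform on $[0,1]$ and independent of the noise. A \emph{loss function} is a Lipschitz map $\ell:\M\to[0,1]$ which vanishes exactly at $0$ and tends to $1$ at infinity.

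We set $X_k=0$ for $k\leq0$, and $M^{-1}=0$ for a singular matrix $M$. Define, by their columns,
\[
M_n=[X_{n-1},\dots,X_{n-d}],\qquad Z_n=[\eps_n,\dots,\eps_{n-d+1}],
\]
so that $M_{n+1}=AM_n+Z_n$ for $n\geq d$. The normalized error of $B_n$ is $(B_n-A)M_n$. By Lemma \ref{path} below, this is the usual error $(B_n-A)A^n$, up to a factor that converges to an invertible random matrix.

Write $\det(zI-A)=z^d-c_1z^{d-1}-\dots-c_d$, and put
\[
Y_n=\eps_n-c_1\eps_{n-1}-\dots-c_d\eps_{n-d},\qquad \cY_n=\sigma(Y_k,\,k\leq n).
\]
Let $\Pi$ be the conditional law of $Z_0$ given $\cY_0$. The efficiency bound is
\begin{equation}\label{R}
R(\ell)=E\left[\inf_{a\in\M}\int\ell(z-a)\,\Pi(dz)\right].
\end{equation}
It depends on $A$ and on the law of the noise. Finally, we introduce a preliminary estimator and its prediction errors,
\[
\widetilde A_n=M_{n+1}M_n^{-1},\qquad \widehat Y_n=X_n-\widetilde A_{n-1}X_{n-1}.
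\]
Whenever $M_n$ is invertible,
\begin{equation}\label{prelim}
(\widetilde A_n-A)M_n=Z_n.
\end{equation}

\subsection{Construction and limiting risk}

In view of (\ref{prelim}), we correct $\widetilde A_n$ by a guess of $Z_n$. The rule for guessing is learnt from the earlier part of the sample.

Call a function on a countable product of copies of $[-\infty,\infty]$ \emph{elementary} if it is a polynomial, with rational coefficients, in the arctangents of finitely many coordinates. There are countably many such functions. By the Stone-Weierstrass theorem they are uniformly dense among continuous functions.

Fix a list $g_1,g_2,\dots$ of all maps $(\R^d)^{\mathbb N}\to\M$ with elementary entries. By inserting copies of the zero map, we arrange that
\begin{equation}\label{list}
|g_j(y)|\leq j,\qquad |g_j(y)-g_j(y')|\leq j\max_{0\leq i<j}|y_i-y_i'|.
\end{equation}
We abbreviate $g_j(k)=g_j(Y_k,Y_{k-1},\dots)$ and $\widehat g_j(k)=g_j(\widehat Y_k,\widehat Y_{k-1},\dots)$.

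For $n\geq2$ let $J=\lceil\log n\rceil$, $\alpha=n^{-1/2}$ and $I_n=\{k:\ n/2\leq k\leq n-n^{1/4}\}$. For $1\leq j\leq J$ and $L\in\R^J$, set
\[
\widehat L_j=\alpha\sum_{k\in I_n}(1-\alpha)^{n-1-k}\,\ell\big(M_{k+1}-\widetilde A_nM_k-\widehat g_j(k)\big),
\qquad w_j(L)=\frac{e^{-JL_j}}{\sum_{i\leq J}e^{-JL_i}}.
\]
Let $\hat\jmath$ be the least $j$ such that $w_1(\widehat L)+\dots+w_j(\widehat L)\geq V$. Our estimator is
\begin{equation}\label{estimator}
\widehat A_n=\widetilde A_n-\widehat g_{\hat\jmath}(n)\,M_n^{-1}.
\end{equation}

\begin{theorem}\label{upper}
Let $\ell$ be a loss function and let $\widehat A_n$ be given by (\ref{estimator}). For every $A\in\cA$ and every noise satisfying $(\mathcal H1)$ and $(\mathcal H2)$, we have $\widehat A_n\to A$ almost surely, and
\[
\lim_{n\to\infty}E\,\ell\big((\widehat A_n-A)M_n\big)=R(\ell).
\]
\end{theorem}

The proof uses two lemmas, which are proved in the Appendix. Let $c=(c_1,\dots,c_d)^\top$, let $(e_i)$ be the canonical basis of $\R^d$, and let $C=[c,e_1,\dots,e_{d-1}]$. This companion matrix has the same eigenvalues as $A$. We fix $\kappa>0$ such that $|A^{-n}|+|C^{-n}|=O(e^{-2\kappa n})$.

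\begin{lemma}\label{path}
Let $A\in\cA$ and assume $(\mathcal H1)$ and $(\mathcal H2)$. Almost surely, the following hold.
\begin{itemize}
\item[(i)] $|Z_n|\leq e^{o(n)}$, and $A^{d-n}M_n$ converges to an invertible matrix.
\item[(ii)] $\widehat Y_n-Y_n=O(e^{-\kappa n})$.
\item[(iii)] For all $k\leq n$,
\begin{equation}\label{future}
Z_k-Z_nC^{k-n}=-\sum_{i=1}^{n-k}Y_{k+i}\,e_1^\top C^{-i},\qquad
Z_k=-\sum_{i=1}^{\infty}Y_{k+i}\,e_1^\top C^{-i}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}\label{weights}
We have $\|w(L)-w(L')\|_1\leq2J\|L-L'\|_\infty$. Moreover, let $(s(k))_{k\in\mathbb Z}$ be a stationary sequence in $[0,1]^J$, and let $L(t)=\alpha\sum_{k<t}(1-\alpha)^{t-1-k}s(k)$. Then, for every $t\in\mathbb Z$,
\[
E\big\langle w(L(t)),s(t)\big\rangle\leq\min_{j\leq J}Es_j(0)+\frac{\log J}{J}+\frac{\alpha J}{2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{path}(i), $M_n$ is eventually invertible, and then
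\begin{equation}\label{error}
(\widehat A_n-A)M_n=Z_n-\widehat g_{\hat\jmath}(n).
\end{equation}
Hence $|\widehat A_n-A|\leq(|Z_n|+J)|M_n^{-1}|\to0$ almost surely.

Put $s_j(k)=\ell(Z_k-g_j(k))$, define $L(n)$ as in Lemma \ref{weights}, and let
\[
L'_j=\alpha\sum_{k\in I_n}(1-\alpha)^{n-1-k}\,\ell\big(Z_k-Z_nC^{k-n}-g_j(k)\big).
\]
By (\ref{future}), $L'$ is $\cY_n$-measurable. We claim that
\begin{equation}\label{close}
\|\widehat L-L(n)\|_\infty+\|L'-L(n)\|_\infty=O_P(n^{-1/4}).
\end{equation}
First, the indices $k\notin I_n$ have total weight at most $n^{-1/4}+(1-\alpha)^{n/2-1}$ in $L(n)$. Next, (\ref{prelim}) gives $M_{k+1}-\widetilde A_nM_k=Z_k-Z_nM_n^{-1}M_k$, where
\[
M_n^{-1}M_k=(A^{d-n}M_n)^{-1}A^{k-n}(A^{d-k}M_k).
\]
Since $Z_n$ is stationary, both $Z_nM_n^{-1}M_k$ and $Z_nC^{k-n}$ are $O_P(e^{-\kappa n^{1/4}})$, uniformly in $k\in I_n$. Finally, by (\ref{list}) and Lemma \ref{path}(ii),
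\begin{equation}\label{gclose}
\max_{j\leq J}\ \max_{n/2\leq k\leq n}|\widehat g_j(k)-g_j(k)|=O\big(Je^{-\kappa(n/2-J)}\big)\quad\mbox{almost surely}.
\end{equation}
As $\ell$ is Lipschitz, (\ref{close}) follows.

By Lemma \ref{weights}, the vectors $w(\widehat L)$, $w(L(n))$ and $w(L')$ are therefore at $\ell^1$-distance $O_P(Jn^{-1/4})$ from each other. Integrating over $V$ in (\ref{error}), and using (\ref{gclose}) and bounded convergence, we obtain
\begin{equation}\label{two}
E\,\ell\big((\widehat A_n-A)M_n\big)=E\langle w(L(n)),s(n)\rangle+o(1)=E\langle w(L'),s(n)\rangle+o(1).
\end{equation}
Both $w(L')$ and $g_j(n)$ are $\cY_n$-measurable. Conditioning on $\cY_n$ shows that the last expectation is at least $R(\ell)$. By Lemma \ref{weights}, the upper limit of the middle expectation is at most $\inf_{j\geq1}Es_j(0)$.

It remains to see that this infimum is at most $R(\ell)$. Given $\delta>0$, let $a$ be the first element of a fixed dense sequence of $\M$ that attains the infimum in (\ref{R}) to within $\delta$. Then $a$ is a Borel function of $(Y_0,Y_{-1},\dots)$. So it is a limit in probability of continuous functions on the compactified product, and hence of some of the $g_j(0)$. By bounded convergence,
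\[
\inf_jEs_j(0)\leq E\ell(Z_0-a)\leq R(\ell)+\delta.\qedhere
\]
\end{proof}

\begin{remark}
The randomization can be avoided. Replace $V$ by the fractional part $V_n$ of $n$ times the first coordinate of $X_1$. For large $n$, both $L'$ and $s(n)$ are functions of $(\eps_k)_{k\geq2}$. Given this sequence, $X_1=\eps_1$ has a density, by $(\mathcal H2)$ and fact (E3) of the Appendix. So the conditional law of $V_n$ tends to the uniform law in total variation. Since $J\|w(\widehat L)-w(L')\|_1\to0$ in probability, $w(\widehat L)$ and $w(L')$ select the same index with probability tending to one. Thus (\ref{two}) still holds.
\end{remark}

\subsection{Lower bound for arbitrary estimators}

The next theorem shows that $R(\ell)$ cannot be improved. Note the order of the quantifiers: the exceptional set is chosen before the noise.

\begin{theorem}\label{lower}
For every estimator $(B_n)$ there is a Lebesgue null set $\cN\subset\cA$ with the following property. Let $A\in\cA\setminus\cN$, and let the noise satisfy $(\mathcal H1)$ and $(\mathcal H2)$.
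\begin{itemize}
\item[(i)] Almost surely, for every loss function $\ell$,
\[
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\ell\big((B_n-A)M_n\big)\geq R(\ell)>0.
\]
In particular, $\limsup_nE\,\ell((B_n-A)M_n)\geq R(\ell)$.
\item[(ii)] If $(B_n-A)M_n$ converges in law, then its limit is the law of $Z_0-a$, for some random matrix $a$ which is conditionally independent of $Z_0$ given $\cY_0$.
\end{itemize}
\end{theorem}

For Gaussian noise, $\Pi$ is a random translate of a fixed normal law. Then (ii) takes the form of the almost everywhere convolution theorem \cite[Chapter 8]{vdV}. Constant estimators show that an exceptional set is unavoidable.

We need two more lemmas, also proved in the Appendix. The same quantity $h(\eps)+d\log|\det A|$ appears in both.

\begin{lemma}\label{gain}
Let $A\in\cA$ and assume $(\mathcal H1)$ and $(\mathcal H2)$. Then
\[
h(Y_0\,|\,\cY_{-1})=h(\eps)+d\log|\det A|,
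\]
and $R(\ell)>0$ for every loss function $\ell$.
\end{lemma}

\begin{lemma}\label{coding}
For $N\geq1$, let $Q_N(x,v)$ be a Borel function which is a probability density in $x\in(\R^d)^N$ for each $v\in[0,1]$. There is a null subset of $\cA$ such that, for every $A\in\cA$ outside it and every noise satisfying $(\mathcal H1)$ and $(\mathcal H2)$,
\[
\limsup_{N\to\infty}\frac1N\log Q_N(X_1,\dots,X_N,V)\leq-h(\eps)-d\log|\det A|\quad\mbox{almost surely}.
\]
\end{lemma}

Below, $m(y)=\prod_{i=1}^d\frac{1}{\pi(1+y_i^2)}$, and $D(W|\cF)$ is the mean relative entropy of $\Law(W|\cF)$ with respect to $m(y)dy$. Thus $h(W|\cF)=-E\log m(W)-D(W|\cF)$.

\begin{proof}[Proof of Theorem \ref{lower}]
Put $a_n=(\widetilde A_n-B_n)M_n$ for $n\geq1$, and $a_n=0$ for $n\leq0$. This is a function of $(X_1,\dots,X_n,V)$ alone. By (\ref{prelim}) and Lemma \ref{path}(i), almost surely,
\begin{equation}\label{Berror}
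(B_n-A)M_n=Z_n-a_n\quad\mbox{for all large }n.
\end{equation}

\emph{Step 1: the null set.} Let $\overline\M=[-\infty,\infty]^{d\times d}$. For an elementary function $g(y,\zeta)$ of $y\in\R^d$ and $\zeta\in(\R^d\times\overline\M)^{\mathbb N}$, put
\[
F_g(y,\zeta)=g(y,\zeta)-\log\int e^{g(u,\zeta)}m(u)\,du.
\]
This function is bounded and continuous. It depends on finitely many coordinates, and it is Lipschitz in the $\R^d$-valued ones. Let $\widehat\zeta_n=(\widehat Y_{n-k},a_{n-k})_{k\geq1}$ and
\[
Q_N^g=\prod_{n=1}^Nm(\widehat Y_n)\exp F_g(\widehat Y_n,\widehat\zeta_n).
\]
Both $\widehat\zeta_n$ and $\widehat Y_n-X_n$ are functions of $(X_1,\dots,X_{n-1},V)$. Hence the $n$th factor integrates to $1$ in the variable $X_n$, and $Q^g_N$ is a probability density in $(X_1,\dots,X_N)$. Its definition involves neither $A$ nor the noise.

Let $\cN$ be the union, over the countably many $g$, of the null sets given by Lemma \ref{coding}. From now on we fix $A\notin\cN$ and a noise.

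\emph{Step 2: stationary limits.} Let $T$ be the shift on $\mathcal S=(\R^d\times\overline\M)^{\mathbb Z}$. Consider the random probability measures
\[
\nu_N=\frac1N\sum_{n=1}^N\delta_{T^n(\eps,a)},\qquad(\eps,a)=(\eps_k,a_k)_{k\in\mathbb Z}.
\]
We also write $\eps_k,a_k$ for the coordinates on $\mathcal S$. Then $Y_k$, $Z_k$ and $\zeta=(Y_{-k},a_{-k})_{k\geq1}$ are continuous functions on $\mathcal S$. Since $\log m$ is Lipschitz, Lemma \ref{path}(ii) and the ergodic theorem give
\[
\frac1N\log Q_N^g=E\log m(Y_0)+\int F_g(Y_0,\zeta)\,d\nu_N+o(1)\quad\mbox{almost surely}.
\]
By Lemmas \ref{gain} and \ref{coding}, almost surely, for every $g$,
\begin{equation}\label{key}
\limsup_{N\to\infty}\int F_g(Y_0,\zeta)\,d\nu_N\leq-h(Y_0|\cY_{-1})-E\log m(Y_0)=D(Y_0|\cY_{-1})<\infty.
\end{equation}

Let $\mathcal K$ be the set of shift-invariant probability measures $P^*$ on $\mathcal S$ such that $(\eps_k)$ has the law of the noise under $P^*$, and $E^*F_g(Y_0,\zeta)\leq D(Y_0|\cY_{-1})$ for every $g$.

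By the ergodic theorem, the $\eps$-marginal of $\nu_N$ converges weakly to the law of the noise, almost surely. As $\overline\M$ is compact, the sequence $(\nu_N)$ is almost surely tight, and by (\ref{key}) all its limit points lie in $\mathcal K$. The same is true of the sequence of mean measures $(E\nu_N)$, by Fatou's lemma applied to the bounded variables in (\ref{key}).

\emph{Step 3: conditional independence.} Let $P^*\in\mathcal K$. By Jensen's inequality, for every elementary $g$,
\[
E^*g(Y_0,\zeta)-\log E^*\!\int e^{g(u,\zeta)}m(u)\,du\leq E^*F_g(Y_0,\zeta)\leq D(Y_0|\cY_{-1}).
\]
Take the supremum over $g$. By the Donsker-Varadhan formula (E4), the left side becomes the relative entropy of $\Law(Y_0,\zeta)$ with respect to $m(y)dy\otimes\Law(\zeta)$. This is $D(Y_0|\zeta)$, computed under $P^*$. So
\[
D(Y_0|\zeta)\leq D(Y_0|\cY_{-1})<\infty.
\]
Since $\sigma(\zeta)\supset\cY_{-1}$, fact (E1) forces $\Law(Y_0|\zeta)=\Law(Y_0|\cY_{-1})$.

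Shift this identity by $k\geq1$. The $\sigma$-field $\cY_{k-1}\vee\sigma(a_0)$ lies between the two shifted $\sigma$-fields, so
\[
\Law\big(Y_k\,|\,\cY_{k-1}\vee\sigma(a_0)\big)=\Law(Y_k\,|\,\cY_{k-1}),\qquad k\geq1.
\]
Composing these kernels, we see that $(Y_k)_{k\geq1}$ has the same conditional law given $\cY_0\vee\sigma(a_0)$ as given $\cY_0$. By (\ref{future}), $Z_0$ is $P^*$-almost surely a function of $(Y_k)_{k\geq1}$. Therefore
\begin{equation}\label{CI}
\Law\big(Z_0\,|\,\cY_0\vee\sigma(a_0)\big)=\Pi\quad\mbox{under every }P^*\in\mathcal K.
\end{equation}

\emph{Step 4: conclusion.} The map $(z,a)\mapsto\ell(z-a)$ extends continuously to $\M\times\overline\M$, with value $1$ when $a\notin\M$. Fix an outcome for which (\ref{Berror}) and the conclusion of Step 2 hold. Choose a subsequence along which the averages in (i) tend to their lower limit and $\nu_N$ tends to some $P^*\in\mathcal K$. By (\ref{Berror}) and (\ref{CI}), this lower limit equals
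\[
E^*\ell(Z_0-a_0)=E^*\!\int\ell(z-a_0)\,\Pi(dz)\geq R(\ell).
\]
Lemma \ref{gain} gives $R(\ell)>0$, and Fatou's lemma gives the bound on the risk. This proves (i).

For (ii), let $\Lambda$ be the limit law and let $P^*\in\mathcal K$ be a limit point of $(E\nu_N)$. For every continuous $\varphi$ with compact support, (\ref{Berror}) yields
\[
\int\varphi\,d\Lambda=E^*\big[\varphi(Z_0-a_0)1_{\{a_0\in\M\}}\big].
\]
Hence $a_0\in\M$ almost surely, and $Z_0-a_0$ has law $\Lambda$. The conditional independence is (\ref{CI}).
\end{proof}

\begin{remark}
The exponential map is analytic and its Jacobian is not identically zero. So the matrices $\theta$ with $e^\theta\in\cN$ form a null set. For $d>1$ the grid does not distinguish between the logarithms of $A$, which is why we estimate $A$.

For $d=1$, put $u=X_n(\theta_n^*-\theta)$. Then $(e^{\theta_n^*}-A)M_n=AX_{n-1}(e^{u/X_n}-1)$. Almost surely, this function of $u$ is increasing for large $n$ and converges locally uniformly to $u$. The two losses therefore differ by $o(1)$, uniformly in $u$. Hence Theorems \ref{upper} and \ref{lower} give (\ref{intro1}), with $\widehat\theta_n=\log\max(\widehat A_n,1)$, and (\ref{intro2}).
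\end{remark}

\begin{remark}
Assumption $(\mathcal H2)$ cannot be dropped from Theorem \ref{lower}, even among noises with $R(\ell)>0$. Let $d=1$ and $A>1$. Let $\eps_n=\sum_{k\geq1}A^{-k}\eta_{n+k}$, where the $\eta_n$ are i.i.d.\ and uniform on $\{1,2\}$. Then $Y_n=-\eta_n$, so $\eps_0$ is independent of $\cY_0$ and $R(\ell)>0$. But $Y_n-\widehat Y_n=\eps_{n-1}^2/X_{n-2}\to0$. For large $n$, rounding $\widehat Y_n$ gives $Y_n$, then $\eps_{n-1}>0$, and then $A=(X_{n-1}-\eps_{n-1})/X_{n-2}$. So a single estimator eventually finds every $A$ exactly.

Nor can the grid be replaced by a continuous record in this generality. Let $G$ be a Poisson process plus the integral of an independent stationary Gaussian Ornstein-Uhlenbeck process. This noise is admissible by Lemma \ref{criterion} below. Yet at each jump of $X$, the derivative of $X$ jumps by exactly $\theta$.
\end{remark}

\section{Applications to Gaussian and non-Gaussian noises}

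We begin with a criterion for admissibility, and with the limit law of least squares, which serves for comparison.

\begin{lemma}\label{criterion}
Let $\eps_n=F(\eta_n,\eta_{n-1},\dots)$, where the $\eta_n$ are i.i.d.\ and $E\log^+|\eps_0|<\infty$. Suppose that $h(\eps_1|\cF)>-\infty$ for some $\sigma$-field $\cF\supset\sigma(\eta_k,\,k\leq0)$. Then $\eps$ is admissible. So is $\eps+\eps'$, for every independent sequence $\eps'$ satisfying $(\mathcal H1)$.
\end{lemma}

\begin{proof}
The product of an i.i.d.\ sequence and an ergodic sequence is ergodic, which gives $(\mathcal H1)$. Conditioning also on $\eps'$ and using (E1) and (E2), we get $h(\eps+\eps')\geq h(\eps)\geq h(\eps_1|\cF)$.
\end{proof}

In particular, any noise satisfying $(\mathcal H1)$ becomes admissible after the addition of an arbitrarily small independent Brownian motion.

\begin{lemma}\label{LS}
Let $d=1$, $A>1$ and $A_n^{LS}=\sum_{k\leq n}X_kX_{k-1}/\sum_{k\leq n}X_{k-1}^2$. For an admissible noise, $(A^{LS}_n-A)M_n$ converges in law to $S=(1-A^{-2})\sum_{k\geq0}A^{-k}\eps_{-k}$.
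\end{lemma}

\begin{proof}
By Lemma \ref{path}(i), $A^{-k}X_k$ has a nonzero limit. Hence
\[
(A^{LS}_n-A)M_n=(1-A^{-2}+o(1))\sum_{k=1}^n\eps_k\frac{X_{k-1}}{X_{n-1}}.
\]
The terms with $k<n/2$ contribute $O(A^{-n/2}e^{o(n)})$. For the others, $X_{k-1}/X_{n-1}=A^{k-n}(1+o(1))$ uniformly in $k$. The claim follows because $\sum_{k\geq0}A^{-k}|\eps_{n-k}|$ is finite and stationary.
\end{proof}

\subsection{Fractional Brownian and stable motions}

Let $L$ be a two-sided L\'evy process with i.i.d.\ symmetric $\beta$-stable coordinates. With $\gamma=H-1/\beta$, let
\[
G_t=\int_{-\infty}^t\big[(t-s)_+^{\gamma}-(-s)_+^{\gamma}\big]dL_s.
\]
We allow three cases: $\beta=2$ and $0<H<1$ (fractional Brownian motion); $1<\beta<2$ and $1/\beta<H<1$ (linear fractional stable motion); and $0<\beta<2$ with $\gamma=0$, where $G=L$.

\begin{proposition}
In these cases the noise is admissible for every $d$ and $\theta$, so Theorems \ref{upper} and \ref{lower} apply.
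\end{proposition}

\begin{proof}
The vector $\eps_1$ is stable, so it has a logarithmic moment. Given $\cF=\sigma(L_s,\,s\leq0)$, it is a translate of $\int_0^1k(1-s)\,dL_s$, where
\[
k(u)=u^\gamma I+\theta\int_0^ue^{\theta(u-r)}r^\gamma dr=u^\gamma(I+O(u)).
\]
Since $k(u)$ is invertible for small $u$, the characteristic function of this integral is at most $e^{-b|x|^\beta}$ for some $b>0$. So its density is bounded. Lemma \ref{criterion} applies, with $\eta_n$ the increments of $L$ on $[n-1,n]$.
\end{proof}

In the Gaussian case, classical prediction theory makes the bound explicit.

\begin{proposition}\label{compare}
Let $d=1$ and $A=e^\theta>1$.
\begin{itemize}
\item[(i)] Let $\eps$ be centered, stationary and Gaussian, with $E\eps_0\eps_k=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}f(\lambda)d\lambda$ and $\log f$ integrable. Let $\omega(d\lambda)=\frac{1-A^{-2}}{2\pi|1-A^{-1}e^{i\lambda}|^2}d\lambda$ be the Poisson probability measure. Then $\Pi$ is normal with variance $v$, where
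\[
v=(1-A^{-2})\exp\int\log f\,d\omega,\qquad\mbox{whereas}\qquad ES^2=(1-A^{-2})\int f\,d\omega.
\]
\item[(ii)] Let $G=L$ with $\beta<2$, and let $\ell_r(x)=\min(x^2/r^2,1)$. Then $R(\ell_r)/E\ell_r(S)\to0$ as $r\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Write $f=|\phi|^2$, with $\phi$ outer in the Hardy space $H^2$. The map $\eps_{-k}\mapsto z^k\phi$ is an isometry from the closed span of $(\eps_{-k})_{k\geq0}$ onto $H^2$. It sends the closed span of $(Y_{-k})_{k\geq0}$ onto $(1-Az)H^2$, the space of functions that vanish at $1/A$. The squared distance from $\phi$ to this space is $(1-A^{-2})|\phi(1/A)|^2=v$. The formula for $ES^2$ is immediate.

(ii) Choose an integer $p$ with $\beta(p+1)>2$. Let $\mu$ be the median of the variables $A^k\eps_{-k}$, $0\leq k\leq2p$. Each difference $\eps_0-A^k\eps_{-k}=\sum_{i<k}A^iY_{-i}$ is $\cY_0$-measurable, hence so is $\eps_0-\mu$. Therefore $r^2R(\ell_r)\leq E\mu^2$. This is finite, because $P(|\mu|>x)=O(x^{-\beta(p+1)})$ by independence. On the other hand $r^2E\ell_r(S)\to ES^2=\infty$, since $S$ is $\beta$-stable.
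\end{proof}

In case (i), let $\ell$ be even and nondecreasing on $\R_+$. Then $R(\ell)$ is the mean of $\ell$ under $\cN(0,v)$. By Jensen's inequality, least squares attains it if and only if $f$ is constant. For fractional Brownian motion, $f(\lambda)$ is proportional to
\[
|e^{i\lambda}-A|^2\sum_{k\in\mathbb Z}\frac{|\lambda+2\pi k|^{1-2H}}{\theta^2+(\lambda+2\pi k)^2}.
\]
This function is constant for $H=\frac12$, and is not smooth at $0$ for any other $H$.

\subsection{Hermite processes}

Let $d=1$, $q\geq1$, $\frac12<H<1$ and $\tau=\frac12+\frac{1-H}{q}$. Let $I_q$ be the multiple integral with respect to a two-sided Brownian motion $W$. Up to a constant, the Hermite process of order $q$ is
\[
G_t=I_q\left(\int_0^t\prod_{i=1}^q(s-x_i)_+^{-\tau}ds\right).
\]

\begin{proposition}
The Hermite noise is admissible for all $q$, $H$ and $\theta>0$. Hence (\ref{intro1}) and (\ref{intro2}) apply to it.
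\end{proposition}

\begin{proof}
We have $\eps_1=I_q(k)$, with $k(x)=\int_0^1e^{\theta(1-s)}\prod_i(s-x_i)_+^{-\tau}ds$. Let $\cF$ be generated by the Wiener integrals of the functions orthogonal to $1_{[0,1]}$. It contains $\sigma(W_s,\,s\leq0)$ and is independent of $W_1$. Moreover $\eps_1=P(W_1)$, where $P$ is a polynomial of degree $q$ with $\cF$-measurable coefficients. Its leading coefficient is the constant $b=\int_{[0,1]^q}k>0$.

Let $\varphi\leq1$ be the standard normal density. The conditional density of $\eps_1$ is $p(y)=\sum_{P(x)=y}\varphi(x)/|P'(x)|$, a sum of at most $q$ terms. By convexity of $t\log t$,
\[
\int p\log p\leq\log q-\int\varphi(x)\log|P'(x)|\,dx.
\]
For every complex $z$ we have $\int\varphi(x)\log|x-z|\,dx\geq-2/\sqrt{2\pi}>-1$. Factorizing $P'$ gives $h(\eps_1|\cF)\geq\log b-(q-1)$, and Lemma \ref{criterion} applies.
\end{proof}

\subsection{Noise with a rough density}

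Let $d=1$ and $A>1$. Replacing $A$ by $A-u/X_{n-1}$ changes the residual at time $n-k$ by about $uA^{-k}$. The classical local approach therefore compares the laws $P_u$ of the sequences $(\eps_{-k}+uA^{-k})_{k\geq0}$. The next result shows that Theorem \ref{lower} holds in cases where comparing two such laws gives no bound at all.

\begin{proposition}
Let the $\eps_n$ be i.i.d., with a bounded and compactly supported density $\psi^2$, where $\psi\geq0$. Then the noise is admissible. If $\int|\widehat\psi(\lambda)|^2\log^+|\lambda|\,d\lambda=\infty$, then $P_u$ and $P_0$ are mutually singular for almost every $u$.
\end{proposition}

\begin{proof}
Admissibility follows from Lemma \ref{criterion}. Let
\[
\rho(u)^2=\sum_{k\geq0}\|\psi(\cdot-uA^{-k})-\psi\|_{L^2}^2.
\]
By Kakutani's theorem, $P_u\perp P_0$ whenever $\rho(u)=\infty$. The function $\rho$ is even and subadditive. If it is finite on a set of positive measure, it is bounded on some interval $[-\delta,\delta]$, by Steinhaus' theorem. Integrating $\rho^2$ over this interval and using Plancherel's identity, we get
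\[
\int|\widehat\psi(\lambda)|^2\sum_{k\geq0}\left(1-\frac{\sin(\delta\lambda A^{-k})}{\delta\lambda A^{-k}}\right)d\lambda<\infty.
\]
Each term with $\delta|\lambda|A^{-k}\geq2$ is at least $\frac12$, and the number of such terms grows like $\log|\lambda|$. This contradicts the hypothesis.
\end{proof}

A continuous example is $\psi(x)=\chi(x)\big(2+\sum_{j\geq1}2^{-j}\cos(e^{4^j}x)\big)$, where $\chi$ is a suitably normalized smooth bump function.

\section*{Appendix}

We first recall some standard facts on entropy. Let $W$ be a random vector in $\R^d$ with $E\log^+|W|<\infty$, and let $\cF$ be a $\sigma$-field. Writing $\KL$ for relative entropy, set
\[
D(W|\cF)=E\,\KL\big(\Law(W|\cF)\,\|\,m(y)dy\big),\qquad h(W|\cF)=-E\log m(W)-D(W|\cF).
\]
Thus $h(W|\cF)\in[-\infty,\infty)$. It equals $-E\int p\log p$ if $W$ has a conditional density $p$, and $-\infty$ otherwise. For (E1)--(E3) see \cite{Gr}, and for (E4) see \cite[Lemma 1.4.3]{DE}.
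\begin{itemize}
\item[(E1)] If $\cF\subset\cF'$, then $D(W|\cF')=D(W|\cF)+E\,\KL\big(\Law(W|\cF')\,\|\,\Law(W|\cF)\big)$.
\item[(E2)] If $b\neq0$ is real, and $W'$ is $\cF$-measurable with a logarithmic moment, then $h(bW+W'|\cF)=h(W|\cF)+d\log|b|$.
\item[(E3)] If $(W_n)$ is stationary, then $h(W_0|W_k,\,k<0)=h(W_0|W_k,\,k>0)$. Both equal $\lim\frac1Nh(W_1,\dots,W_N)$, by the chain rule and the continuity of $D$ along increasing $\sigma$-fields.
\item[(E4)] For probability measures on a compact metric space, $\KL(\nu\|\nu')$ is the supremum of $\int g\,d\nu-\log\int e^gd\nu'$ over continuous functions $g$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{path}]
(i) The logarithmic moment and the Borel-Cantelli lemma give $|\eps_n|\leq e^{o(n)}$. The same bound then holds for $Z_n$ and for $U_n=\sum_{k\geq1}A^{-k}\eps_{n+k}$. With $\xi=U_0$, we have
\[
X_n=A^n\xi-U_n,\qquad n\geq0.
\]
Hence $A^{d-n}M_n\to[A^{d-1}\xi,\dots,A\xi,\xi]$. Since $A$ has a cyclic vector, the determinant of this matrix is a nonzero polynomial in $\xi$. By $(\mathcal H2)$ and (E3), $\eps_1$ has a conditional density given $(\eps_k)_{k\geq2}$. So $\xi$ has a density, and the determinant is almost surely nonzero.

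(ii) For large $n$, (\ref{prelim}) gives $\widehat Y_n=\eps_n-Z_{n-1}M_{n-1}^{-1}X_{n-1}$, while $Y_n=\eps_n-Z_{n-1}c$. Thus
\[
\widehat Y_n-Y_n=-Z_{n-1}M_{n-1}^{-1}\Big(X_{n-1}-\sum_{j=1}^dc_jX_{n-1-j}\Big).
\]
By the Cayley-Hamilton theorem, the terms containing $\xi$ cancel in the bracket. Its norm is therefore at most $e^{o(n)}$. Since $|M_{n-1}^{-1}|=O(e^{-2\kappa n})$ by (i), the claim follows.

(iii) Comparing columns gives $Z_{k+1}=Z_kC+Y_{k+1}e_1^\top$, that is, $Z_k=(Z_{k+1}-Y_{k+1}e_1^\top)C^{-1}$. Iterating yields the first formula. The second follows because $Z_nC^{k-n}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
The derivative of $w_j$ in a direction $v$ is $-Jw_j(v_j-\langle w,v\rangle)$, which gives the Lipschitz bound. Let
\[
\Phi(L)=-\frac1J\log\Big(\frac1J\sum_{j\leq J}e^{-JL_j}\Big).
\]
Then $\nabla\Phi=w$, and the second derivative of $\Phi$ in the direction $v$ is at least $-J\|v\|_\infty^2$. Moreover $L(t+1)-L(t)=\alpha(s(t)-L(t))$ has supremum norm at most $\alpha$. By stationarity and Taylor's formula,
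\[
0=E\big[\Phi(L(t+1))-\Phi(L(t))\big]\geq\alpha E\big\langle w(L(t)),s(t)-L(t)\big\rangle-\frac{J\alpha^2}{2}.
\]
On the other hand, $\Phi(L)=\langle w,L\rangle+\frac1J\sum_iw_i\log(Jw_i)$, and the last sum is nonnegative. So, for each $j$,
\[
\langle w(L),L\rangle\leq\Phi(L)\leq L_j+\frac{\log J}{J}.
\]
Since $EL_j(t)=Es_j(0)$, the last two displays give the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gain}]
By the definition of $Y$ and by (\ref{future}), we have $\sigma(Y_k,\,k>d)=\sigma(\eps_k,\,k>0)$ up to null sets. Furthermore, $Y_d+c_d\eps_0$ is measurable for this $\sigma$-field, and $|c_d|=|\det A|$. By (E3) and (E2),
\[
h(Y_0|\cY_{-1})=h(Y_d\,|\,Y_k,\,k>d)=h(\eps_0\,|\,\eps_k,\,k>0)+d\log|c_d|=h(\eps)+d\log|\det A|.
\]

Suppose now that $R(\ell)=0$. The function $a\mapsto\int\ell(z-a)\Pi(dz)$ is continuous and tends to $1$ at infinity. So its infimum, which is $0$, is attained, and $\Pi$ is almost surely a point mass. Then $\eps_0$ is $\cY_0$-measurable. By stationarity, $\cY_{-1}=\sigma(\eps_k,\,k<0)$ up to null sets. Now (E2) gives $h(Y_0|\cY_{-1})=h(\eps)$. This contradicts the formula above, since $h(\eps)$ is finite and $|\det A|>1$.
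\end{proof}

\begin{proof}[Proof of Lemma \ref{coding}]
We first define the null set, without reference to any noise. Fix a rational $\delta>0$. For $N>d$, regard $M_N$ and $M_{N+1}$ as functions of $x\in(\R^d)^N$, and let
\[
\Gamma_N(A)=\big\{x:\ |M_{N+1}-AM_N|\leq e^{\delta N},\ \ |\det M_N|\geq e^{-\delta N}|\det A|^N\big\}.
\]
The linear map $A\mapsto AM_N$ has Jacobian $|\det M_N|^d$. Let $b$ be the volume of the unit ball of $\M$. If $M_N$ is invertible, then
\[
\int_{\cA}|\det A|^{dN}1_{\Gamma_N(A)}(x)\,dA\leq\big(e^{\delta N}|\det M_N|\big)^d\,\frac{b\,e^{d^2\delta N}}{|\det M_N|^d}\leq b\,e^{2d^2\delta N}.
\]
Otherwise the integral vanishes. Put
\[
t_N(A)=e^{3d^2\delta N}|\det A|^{-dN},\qquad r_N(A)=\frac1{t_N(A)}\int_0^1\!\!\int_{\Gamma_N(A)}Q_N(x,v)\,dx\,dv.
\]
By Fubini's theorem, $\int_{\cA}r_N(A)\,dA\leq b\,e^{-d^2\delta N}$. So, outside a null subset of $\cA$, we have $\sum_Nr_N(A)<\infty$ for every rational $\delta>0$.

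Fix such an $A$, and a noise satisfying $(\mathcal H1)$ and $(\mathcal H2)$. We bound the true density as in \cite{AC}. Let $f$ be the conditional density of $\eps_n$ given its past, and let $\overline p_N=\prod_{n=1}^Nf(\eps_n|\eps_k,\,k<n)$. This is the conditional density of $(\eps_1,\dots,\eps_N)$ given $(\eps_k)_{k\leq0}$, evaluated at the sample. By the ergodic theorem, $\frac1N\log\overline p_N\to-h(\eps)$.

The map from $(\eps_1,\dots,\eps_N)$ to $\mathbf X=(X_1,\dots,X_N)$ preserves volume. So $\mathbf X$ has a density $p_N$, and $E[p_N(\mathbf X)/\overline p_N]\leq1$. By Markov's inequality and the Borel-Cantelli lemma, $p_N(\mathbf X)\leq N^2\overline p_N$ for all large $N$. Hence
\[
\limsup_{N\to\infty}\frac1N\log p_N(\mathbf X)\leq-h(\eps)\quad\mbox{almost surely}.
\]
Next, since $V$ is independent of $\mathbf X$,
\[
P\big(\mathbf X\in\Gamma_N(A),\ Q_N(\mathbf X,V)\geq t_N(A)\,p_N(\mathbf X)\big)\leq r_N(A),
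\]
and the right side is summable. By Lemma \ref{path}(i), $\mathbf X\in\Gamma_N(A)$ for all large $N$. So, almost surely, $Q_N(\mathbf X,V)<t_N(A)\,p_N(\mathbf X)$ for all large $N$, and
\[
\limsup_{N\to\infty}\frac1N\log Q_N(\mathbf X,V)\leq-h(\eps)-d\log|\det A|+3d^2\delta.
\]
Letting $\delta\to0$ along the rationals completes the proof.
\end{proof}

\end{document}
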